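# Convergence of the regularized Voronoi estimator – A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence theorem of Hamdi and Marcus for a penalized, piecewise constant estimator of conditional expectations. The data are i.i.d., the response is square integrable, and the penalty is any fixed, finite, nonnegative function of the coefficients. On a fixed grid, the estimator converges almost surely to the cell means, on every cell of positive probability. These in turn converge in $L^2$ to the regression function, provided that it is continuous and that the diameter of the cell containing the covariate tends to zero in probability. Each limit follows from one inequality. Neither a Lipschitz condition nor an approximating function is used.

**Keywords:** Conditional expectations, regularization, partitioning estimates, Voronoi tessellation, Bermudan options.

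## 1 Introduction

Pricing a Bermudan contract by simulation requires an estimate of a conditional expectation at each exercise date. Longstaff and Schwartz [9] obtain it by regression on prescribed functions. Their method was analysed in [1] by treating the number of simulations and the number of functions in two separate limits.

In 2011, Hamdi and Marcus [6] proposed to regress on the indicators of Voronoi cells instead, with a penalty derived from the pricing equation. Their main result (Propositions 1 and 2 in [6]) is that the estimator converges to the conditional expectation for any penalty, when first the sample grows and then the grid is refined. For the first limit they prove convergence of the minimal value of the criterion through two arguments by contradiction, and then pass to the minimizer. For the second they use a global Lipschitz constant and estimate bounded and unbounded cells separately.

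The literature offers other routes to both limits. A least-squares minimizer is often handled by proving that the criterion converges uniformly on compact sets and that the minimizers stay bounded, as in Knight and Fu [7] or, for Bermudan options, in [3]. It is quicker to compare the criterion at the minimizer with its value at the target. This is known as the basic inequality (cf. van de Geer [4]).

The second limit concerns the bias of a partitioning estimate, for which the closest earlier work is the consistency theory of Stone [11], Chapter 6 of [2] and Chapter 4 of [5]. The obstacle is that the regression function may be unbounded and need not be uniformly continuous. The usual argument therefore replaces it by a uniformly continuous function, using a density theorem. One then bounds the effect of this replacement on the cell means, treats small and large cells separately, and finally lets the replacement error tend to zero. Alternatively, one can combine the uniform integrability of conditional expectations with Vitali's theorem.

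This paper avoids those steps. By orthogonality, the mean squared error of the cell means is at most the expectation of a quantity which is dominated by the square of the regression function. Dominated convergence then applies directly. Together with the basic inequality, this proves the whole theorem in two displayed inequalities, under weaker assumptions than those of [6].

The devices are classical. The first inequality is the basic inequality written cell by cell. The second uses the positive part as in Scheffé's lemma [10], and norm criteria for the convergence of conditional expectations go back at least to Kudō [8]. The contribution is the resulting proof, which I have not found in the literature. It uses no result from the papers cited.

Section 2 defines the estimator and recalls the assumptions of [6]. Section 3 contains the proof. Section 4 gives two examples concerning the scope of the theorem, and Section 5 concludes.

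## 2 Preliminaries

Let $X$ be a random vector in $\mathbb R^d$ with range $\mathcal R(X)$, let $Y$ be square integrable, and write $f(X)=\mathbb E[Y\mid X]$. The data $(X_j,Y_j)$, $j\ge1$, are independent copies of $(X,Y)$. For a function $g$, put $\|g\|_X^2=\mathbb E[g(X)^2]$. If $g$ depends on the data, they are held fixed in this expectation.

### 2.1 The estimator

Let $\Pi$ be a finite grid in $\mathcal R(X)$, and let $A_1,\dots,A_{|\Pi|}$ be its Voronoi cells in $\mathcal R(X)$. A point with several nearest grid points is assigned to the one of lowest index. In [6] such ties are treated as a null set, in which case the convention is immaterial.

Fix a function $J:\mathbb R^{|\Pi|}\to[0,\infty)$. The penalty in [6] is $J(c)=\alpha\|G(\Pi,v,c)\|^2$, where $\alpha>0$, $G$ is any finite-valued function, and $v$ is a fixed vector (called $c_1$ there). The estimator is

$$
\hat f_M=\sum_n\hat c_nI_{A_n},\qquad 
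\hat c\in\operatorname*{arg\,min}_{c\in\mathbb R^{|\Pi|}}\left[\sum_{j=1}^M\Big(Y_j-\sum_nc_nI_{A_n}(X_j)\Big)^2+J(c)\right]. \tag{1}
$$

As in [6], the definition presupposes that a minimizer exists. If there are several, any one may be chosen.

Set $p_n=P(X\in A_n)$ and

$$
m_n=\mathbb E[Y\mid X\in A_n],\qquad f_\Pi=\sum_nm_nI_{A_n},
$$

with $m_n=0$ when $p_n=0$.

### 2.2 Sequences of grids

Given grids $\Pi_k$ and penalties $J_k$, write $\hat f_{M,k}$ for the estimator and $f_k$ for $f_{\Pi_k}$. Let $\delta_k(x)\in[0,\infty]$ be the diameter of the cell of $\Pi_k$ that contains $x$. The grids need not be nested.

The assumptions of Proposition 2 in [6] are:

1. $f$ is twice differentiable.
2. $f$ is locally Lipschitz outside some ball.
3. The probability that $X$ lies in an unbounded cell of $\Pi_k$ tends to zero.
4. The largest diameter of a bounded cell of $\Pi_k$ tends to zero.

They imply that

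$$
f\text{ is continuous on }\mathcal R(X),\qquad \delta_k(X)\to0\text{ in probability}. \tag{2}
$$

Indeed, continuity follows from 1. For any $\epsilon>0$ and all large $k$, assumption 4 shows that $\delta_k(X)>\epsilon$ only if $X$ lies in an unbounded cell, and 3 applies. Only (2) is needed below.

## 3 Convergence of the estimator

The first result concerns a fixed grid.

**Proposition 1.** *Almost surely, $\hat c_n\to m_n$ as $M\to\infty$, for every $n$ with $p_n>0$. Hence, almost surely, $\hat f_M\to f_\Pi$ on every cell of positive probability, and $\|\hat f_M-f_\Pi\|_X\to0$.*

**Proof.** Let $N_n$ be the number of $j\le M$ with $X_j\in A_n$, and let $\bar Y_n$ be the mean of the corresponding $Y_j$, taken to be $0$ if $N_n=0$. By the strong law of large numbers, $N_n/M\to p_n$ and $\bar Y_n\to m_n$ almost surely. (A cell with $p_n=0$ almost surely stays empty.)

Expanding around $\bar Y_n$ in each cell shows that the sum of squares in (1) equals $\sum_nN_n(c_n-\bar Y_n)^2$ plus a term that does not depend on $c$. Compare the minimizer $\hat c$ with $m=(m_n)$, and use $J(\hat c)\ge0$:

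$$
\sum_n\frac{N_n}{M}(\hat c_n-\bar Y_n)^2\;\le\;\sum_n\frac{N_n}{M}(m_n-\bar Y_n)^2+\frac{J(m)}{M}\;\longrightarrow\;0\quad\text{a.s.} \tag{3}
$$

So $\hat c_n-\bar Y_n\to0$, and thus $\hat c_n\to m_n$, whenever $p_n>0$. The last claim follows because $\|\hat f_M-f_\Pi\|_X^2=\sum_np_n(\hat c_n-m_n)^2$ is a finite sum. $\square$

The main result is obtained by refining the grid.

**Proposition 2.** *Assume (2), which holds in particular under assumptions 1–4. Then, for any penalties $J_k$ as in Section 2.1, almost surely*

$$
\lim_{k\to\infty}\lim_{M\to\infty}\hat f_{M,k}=f,
$$

*where both limits are in the $L^2$ norm $\|\cdot\|_X$.*

**Proof.** By Proposition 1, the inner limit is almost surely $f_k$ for every $k$. By the tower property, $f_k(X)$ is the conditional expectation of $f(X)$ given the cell that contains $X$. Hence $\mathbb E[f(X)f_k(X)]=\mathbb E[f_k(X)^2]$, and

$$
\|f-f_k\|_X^2=\mathbb E\big[f(X)^2-f_k(X)^2\big]\;\le\;\mathbb E\Big[\big(f(X)^2-f_k(X)^2\big)^+\Big]. \tag{4}
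$$

Any subsequence has a further subsequence along which $\delta_k(X)\to0$ almost surely, so it suffices to treat that case. Almost surely, $f_k(X)$ is an average of values taken by $f$ within distance $\delta_k(X)$ of $X$. By continuity, $f_k(X)\to f(X)$ almost surely. The last integrand in (4) therefore tends to zero, and it lies between $0$ and the integrable variable $f(X)^2$. Dominated convergence completes the proof. $\square$

The corollary in [6] follows at once.

**Corollary 1.** *Under (2), almost surely*

$$
\lim_{k\to\infty}\lim_{M\to\infty}\mathbb E\big[(Y-\hat f_{M,k}(X))^2\big]=\mathbb E\big[(Y-f(X))^2\big],
$$

*where the data are held fixed in the expectation.*

**Proof.** Since $Y-f(X)$ is orthogonal to square integrable functions of $X$, the two expectations differ by $\|\hat f_{M,k}-f\|_X^2$. $\square$

## 4 Examples

### 4.1 A regression function which is not Lipschitz

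Let $X$ be standard normal, $Y=X^2$ and $\Pi_k=\{i/k: i\in\mathbb Z,\ |i|\le k^2\}$. Assumptions 1–4 hold, if "locally Lipschitz" has its usual meaning. However, $f(x)=x^2$ has no global Lipschitz constant.

Lemma 1 in [6] deduces such a constant from assumptions 1 and 2, so it needs a stronger reading of assumption 2, with one constant valid on the whole exterior of the ball. The proof above does not use assumption 2, and so it covers both readings.

### 4.2 The meaning of the inner limit

In Proposition 2, as in the proof in [6], the limit in $M$ is taken almost surely with respect to the data. For arbitrary penalties, it cannot be replaced by a limit in mean square over the data.

To see this, let $X$ be uniform on $[0,1]$ and let $Y$ be standard normal and independent of $X$, so that $f=0$. Let $\Pi_k$ consist of the midpoints of $k\ge2$ equal subintervals. Assumptions 1–4 hold. Take

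$$
J_k(c)=\sum_{n=2}^k\big(c_n-\exp(c_1^4)\big)^2,
$$

which is of the form allowed in [6]. For all data, the criterion in (1) is continuous and has bounded sublevel sets, so a minimizer exists.

With probability $k^{-M}$, and independently of the $Y_j$, all of $X_1,\dots,X_M$ fall in the first cell. On this event the unique minimizer is $\hat c_1=Z$ and $\hat c_n=\exp(Z^4)$ for $n\ge2$, where $Z=M^{-1}\sum_jY_j$ is normal with variance $1/M$. Thus, for every $M\ge1$ and $k\ge2$, and any measurable choice of minimizers,

$$
\mathbb E\big[\|\hat f_{M,k}-f\|_X^2\big]\ge k^{-M-1}\,\mathbb E\big[\exp(2Z^4)\big]=\infty .
$$

## 5 Conclusions

The convergence theorem of [6] reduces to the inequalities (3) and (4). The first removes the penalty, whose value at the single point $m$ is all that enters the bound. The second removes the grid, with $f(X)^2$ as the dominating function. Beyond elementary properties of conditional expectations, the only tools are the strong law of large numbers and dominated convergence. Of the smoothness assumed in [6], only continuity is used, and the cells may be those of any finite measurable partitions satisfying (2).

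Like the original, the theorem is about one regression with independent data and an iterated limit. It gives no rate of convergence, and it does not address the dependence that arises when an estimated exercise rule is reused in the backward pricing algorithm.
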